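\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\nnz}{\mathsf{nnz}}
\newcommand{\name}{\textsc{Anchor}}

\title{Optimal Online Clustering with Consistent Labels\\ via Shrinking Anchors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online $k$-median with consistent clusters, points arrive one at a time and each must immediately receive one of $k$ labels, which can never change. The algorithm knows only an upper bound $B$ on the final optimal cost. Moseley, Newman and Pruhs, who introduced the problem, achieved cost $O(k^5 3^k)\cdot B$ and proved that deterministic algorithms must pay $\Omega(k)\cdot B$. We close this exponential gap with a simple deterministic algorithm of cost $O(k)\cdot B$ in every metric space, and we show that randomization cannot improve on it. The same holds for $k$-means. With $s\le k/4-1$ extra labels, the optimal ratio is $\Theta(k/(s+1))$. Our analysis resembles an argument in the work of Charikar, Henzinger, Hu, V\"otsch and Waingarten on one-dimensional projections: errors that are large point by point do little harm when they can be charged to distances among only $O(k)$ centers. Finally, for Euclidean data and any fixed $\varepsilon>0$, we use a constant number of such projections to achieve ratio $O(k^{1+\varepsilon})$ while labeling each point $x$ in time $O(\nnz(x)+\log n\log k)$. Here $\nnz(x)$ counts the non-zero coordinates of $x$.
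\end{abstract}

\section{Introduction}

Many applications of clustering act on a point's cluster as soon as the point arrives. A news article is filed under a story, a record is written to a shard, or a cluster identifier is passed to another model as a feature. Such decisions are expensive to revisit. The center of a cluster may be recomputed freely, but its members should stay where they are.

Moseley, Newman and Pruhs~\cite{MNP23} formalized this requirement as \emph{online $k$-median with consistent clusters}. Points of a metric space arrive in an adversarial order, and each is given a permanent label in $[k]$. At the end, every label class picks its best center and pays the sum of distances to it. Without a sense of scale, an algorithm cannot even decide whether the first two points belong together, and no competitive ratio depending only on $n$ and $k$ is possible~\cite{LSS16,MNP23}. The algorithm is therefore given a \emph{budget} $B$ that upper bounds the final optimal cost. It is \emph{$c$-competitive} if it pays at most $c\cdot B$ whenever this promise holds.

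The main result of~\cite{MNP23} is that the ratio can then be made independent of $n$. However, their ratio is $O(k^5 3^k)$, and their lower bound, for deterministic algorithms, is only $\Omega(k)$. This leaves the following question:
\begin{quote}
Is the price of never relabeling a point exponential in the number of clusters, or can it be as low as linear?
\end{quote}

To place the question, we list the known ways of keeping an online clustering stable, with what each gains and gives up. Below, $\Delta$ is the aspect ratio of the input.
\begin{enumerate}[label=\Alph*.]
\item \textbf{Using More Clusters}: Liberty, Sriharsha and Sviridenko~\cite{LSS16} adapt online facility location~\cite{Mey01} to $k$-means. \textbf{Plus:} No decision is revoked, and the ratio is $O(\log n)$. \textbf{Minus:} The number of clusters is $O(k\log n\log(n\Delta))$.
\item \textbf{Allowing Recourse}: One may occasionally replace centers~\cite{LV17,FLNS21} or merge clusters~\cite{CCFM04,Fot06}. \textbf{Plus:} Constant ratios are possible without a budget. \textbf{Minus:} Old points change labels.
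\item \textbf{Using a Budget}: This is the approach of~\cite{MNP23}. \textbf{Plus:} There are at most $k$ labels, they are permanent, and the ratio depends on neither $n$ nor $\Delta$. \textbf{Minus:} The ratio is exponential in $k$.
\end{enumerate}

\paragraph{Theoretical Results.}
We determine the optimal ratio in Category C up to a constant factor.
\begin{itemize}
\item A deterministic polynomial-time algorithm is $O(k)$-competitive in every metric space. We know of no earlier bound that is polynomial in $k$, even on the line. The guarantee extends to sums of $z$-th powers of distances for any fixed $z\ge1$, and to every monotone symmetric norm.
\item Every randomized algorithm has ratio $\Omega(k)$, already on the line. With $k+s$ labels and $s\le k/4-1$, our upper and lower bounds both become $\Theta(k/(s+1))$.
\item In $\R^d$, for any fixed $\varepsilon>0$, ratio $O(k^{1+\varepsilon})$ is achievable with $O(\nnz(x)+\log n\log k)$ time per point and $O(d+k\log n)$ words of memory.
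\end{itemize}

\paragraph{From One-Dimensional Projections to Permanent Labels.}
Our Euclidean bound relies on a result of Charikar, Henzinger, Hu, V\"otsch and Waingarten~\cite{CHHVW23} on fast offline clustering. They show that after projecting a dataset onto one Gaussian direction, any good \emph{partition} of the line is a good partition of the original points, up to a $\mathrm{poly}(k)$ factor. Individual distances can be distorted by $\mathrm{poly}(n)$. Their proof avoids this loss by moving each point to its optimal center, after which only distances among $k$ centers remain.

Since the projection is chosen without seeing the data, and the guarantee concerns partitions, this result suits online labeling, and our fast algorithm uses it directly. For the optimal bound in general metrics we use a similar accounting and no projection. Our algorithm makes errors whose pointwise bounds add up to as much as $kB\log(n/k)$. Moving points to their optimal centers reduces these errors to distances among $O(k)$ centers, and we show that such distances can cause a loss of only $O(kB)$.

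\paragraph{Related Work.}
The closest work is~\cite{MNP23}. From it we take the idea of justifying each label by a dense ball that must lie near its own optimal center. Their ``natural weights'', like our radii, are relatives of the radii of Mettu and Plaxton~\cite{MP03}. Their separation requirement weakens by a factor of $3$ with every new label, which is the source of the $3^k$. Our update rule maintains a fixed separation.

The lifting argument of~\cite{CHHVW23} builds on Cohen et al.~\cite{CEMMP15}. Our count of scales is the familiar reason that net hierarchies can be compressed~\cite{KL04,HM06}, and our grid counters resemble the q-digest~\cite{SBAS04}. Recent work on consistency also studies competitive recourse~\cite{BLY25} and updating a given clustering with few label changes~\cite{CFHLNS25}. Both allow earlier decisions to be revised.

\section{Overview of the Algorithm and Proof Techniques}\label{sec:overview}

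Our algorithm, \name, keeps one \emph{anchor} $(a_j,\rho_j)$ for each label $j$ in use. Here $a_j$ is an input point and $\rho_j$ is a radius. For $k$-median, all radii belong to $\{B,B/4,B/16,\dots\}$. When a point $x$ arrives, let $\rho(x)$ be the smallest such radius $\rho$ for which at least $B/\rho$ of the points seen so far, including $x$, lie within distance $\rho$ of $x$. The algorithm then executes the first of the following steps that applies.
\begin{enumerate}
\item \textbf{Join.} If some anchor has $\rho_j\le\rho(x)$ and $\dist(x,a_j)\le6\rho(x)$, give $x$ the label $j$.
\item \textbf{Move.} If some anchor has $\rho_j>\rho(x)$ and $\dist(x,a_j)\le3\rho_j$, choose such an anchor with the \emph{smallest} $\rho_j$. Replace it by $(x,\rho(x))$ and give $x$ the label $j$.
\item \textbf{Open.} Give $x$ a new label, with anchor $(x,\rho(x))$.
\end{enumerate}
The algorithm does not need to know $k$ or $n$. We state our results here for $k$-median and generalize them in later sections.

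\begin{theorem}\label{thm:main}
In any metric space, if the optimal $k$-median cost is at most $B$, then \name{} uses at most $k$ labels and has cost $O(k)\cdot B$.
\end{theorem}

\begin{theorem}\label{thm:fast}
Fix $\varepsilon>0$. For inputs in $\R^d$ with optimal $k$-median cost at most $B$, there is a randomized online algorithm that uses at most $k$ labels and, with probability at least $0.9$, has cost $O(k^{1+\varepsilon})\cdot B$. After $O(d)$ setup time, it labels each point $x$ in time $O(\nnz(x)+\log n\log k)$, using $O(d+k\log n)$ words of memory.
\end{theorem}

\begin{theorem}\label{thm:lower}
For $k\ge4$ and every randomized online algorithm with $k$ labels, there is an input on the line with optimal $k$-median cost at most $B$ on which the algorithm pays $\Omega(k)\cdot B$ with probability at least $1/3$.
\end{theorem}

\begin{corollary}
The optimal competitive ratio of online $k$-median with consistent clusters is $\Theta(k)$, for both deterministic and randomized algorithms.
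\end{corollary}

The three theorems are proved in Sections~\ref{sec:main}, \ref{sec:fast} and~\ref{sec:lower}, respectively. We first describe the ideas behind the upper bounds.

\subsection{Staying Within \texorpdfstring{$k$}{k} Labels}

Every anchor has an optimal center within distance $2\rho_j$, since otherwise the points around it would exceed the budget on their own. So it suffices to keep these balls disjoint. The danger is a Move step, which may carry one anchor toward another.

Moving the smallest eligible anchor controls this danger. The anchors that were not eligible are already far from $x$. The other eligible anchors are at least as large as the one that moves. An anchor of radius $\rho$ can travel at most $4\rho$ over its entire future, because its radius shrinks by a factor of at least $4$ with each move. We reserve this distance in advance.

\begin{lemma}[Informal]
Any two anchors with $\rho_i\ge\rho_j$ always satisfy $\dist(a_i,a_j)>2\rho_i+4\rho_j$. Every point $x$ stays within distance $O(\rho(x))$ of the anchor of its label.
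\end{lemma}

\subsection{Charging Errors to Distances Among Centers}

The bound $O(\rho(x))$ is too weak to be summed directly. If $n$ copies of one point arrive, their radii add up to $\Theta(B\log n)$, although the true cost is zero.

Consider instead a point $x$ that ends at distance $R$ from its anchor. If $x$ is at distance $\Omega(R)$ from the optimal centers, the optimum pays for it. Otherwise, $R$ is essentially the distance between an optimal center and a final anchor. Group these remaining points by the scale $R$ and by their location at that scale. A group has only $O(B/R)$ members, because later arrivals would have had radii much smaller than $R$. So each group costs $O(B)$.

It remains to count the groups. There are at most $2k$ optimal centers and final anchors, and they may have $\Theta(k^2)$ pairwise distances. However, we show that these distances occupy only $O(k)$ combinations of scale and location.

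\begin{lemma}[Informal]
If $O(k)$ centers serve every point $x$ within distance $O(\rho(x))$, then the total cost of that assignment is $O(k)\cdot B$.
\end{lemma}

\section{Preliminaries}\label{sec:prelims}

The input is a sequence $X$ of $n$ points in a metric space $(\mathcal M,\dist)$. Points may coincide, and we count them with multiplicity. Balls are closed. We fix an exponent $z\ge1$, where $z=1$ gives $k$-median and $z=2$ gives $k$-means.

\begin{definition}[$(k,z)$-Clustering with Consistent Clusters]
For a finite set $C\subseteq\mathcal M$ and a partition $(Y_1,\dots,Y_m)$ of $X$, let
\[
\cost_z(X,C)=\sum_{x\in X}\dist(x,C)^z,\qquad
\cost_z(Y_1,\dots,Y_m)=\sum_{j=1}^m\inf_{c\in\mathcal M}\sum_{x\in Y_j}\dist(x,c)^z .
\]
The input \emph{has budget} $B>0$ if $\cost_z(X,C^*)\le B$ for some set $C^*$ of at most $k$ centers. An online algorithm is given $B$ and must label each point before seeing the next. Its cost is the cost of the partition into label classes.
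\end{definition}

Every prefix of an input with budget $B$ also has budget $B$. For randomized algorithms, the input is fixed before the random choices are made. In~\cite{MNP23}, each cluster must take its center from among its own points. This changes costs by a factor of at most $2^z$, and all our results hold under either convention.

\subsection{Admissible Radii}

For a parameter $f>0$, the \emph{scales} are the numbers $\sigma_\ell=f^{1/z}4^{-\ell}$ for $\ell=0,1,2,\dots$. Our analysis needs only two properties of the radii.

\begin{definition}\label{def:radii}
An assignment of a scale $\rho(x)$ to each $x\in X$ is \emph{$(f,\gamma)$-admissible} if the following hold.
\begin{itemize}
\item \emph{\textbf{Balls Are Heavy}}: For each $x\in X$, at least $f/\rho(x)^z$ input points lie within distance $\rho(x)$ of $x$.
\item \emph{\textbf{Large Radii Are Sparse}}: For each $r>0$, if $A\subseteq X$ has diameter at most $r$ and $\rho(x)\ge4r$ for all $x\in A$, then $|A|\le\gamma f/r^z$.
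\end{itemize}
\end{definition}

\subsection{A Simple Way to Choose Radii}

\begin{lemma}\label{lem:exact}
Let $\rho(x)$ be the smallest scale $\sigma$ such that, when $x$ arrives, at least $f/\sigma^z$ points (including $x$) lie within distance $\sigma$ of $x$. These radii are $(f,1)$-admissible.
\end{lemma}
\begin{proof}
The scale $\sigma_0$ qualifies, and only finitely many scales do, so $\rho(x)$ is well defined. The first property is immediate.

For the second, let $A$ be a nonempty set as in Definition~\ref{def:radii}. Then $4r\le\sigma_0$, so some scale $\sigma$ satisfies $r\le\sigma<4r$. Let $x$ be the last point of $A$ to arrive. All of $A$ lies within distance $\sigma$ of $x$, and $\sigma<\rho(x)$ did not qualify. Hence $|A|<f/\sigma^z\le f/r^z$.
\end{proof}

These radii can be computed in $O(n\log n)$ time per point by sorting distances.

\section{Competitive Guarantees from Shrinking Anchors}\label{sec:main}

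In this section we prove Theorem~\ref{thm:main} for general $z$ and with optional extra labels.

\begin{theorem}[Generalization of Theorem~\ref{thm:main}]\label{thm:main-gen}
Let $s\ge0$ be an integer, and run \name{} with the radii of Lemma~\ref{lem:exact} for $f=B/(s+1)$. On every input with budget $B$, it uses at most $k+s$ labels and has cost at most
\[
2^{9z}B+22\cdot2^{7z}\cdot\frac{2k+s}{s+1}\,B\;=\;2^{O(z)}\Big(1+\frac{k}{s+1}\Big)B .
\]
\end{theorem}

For later use, we analyze a slightly more permissive Join step. The algorithm \emph{may} join any anchor with $\rho_j\le\rho(x)$ and $\dist(x,a_j)\le7\rho(x)$. It \emph{must} join one of these whenever one of them is within distance $6\rho(x)$. The theorem follows from two lemmas.

\begin{lemma}[Few Labels and Short Drift]\label{lem:anchors}
Run \name{} with $(f,\gamma)$-admissible radii.
\begin{enumerate}[label=(\roman*)]
\item If $\cost_z(X,C^*)\le(s+1)f$ for an integer $s\ge0$, then at most $|C^*|+s$ labels are used.
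\item If $x$ has label $j$, then the final anchor of label $j$ satisfies $\dist(x,a_j)\le11\rho(x)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Lifting from Radii to Cost]\label{lem:lift}
Let $\rho$ be $(f,\gamma)$-admissible, let $C,C^*\subseteq\mathcal M$ be finite and nonempty, and let $c\colon X\to C$ satisfy $\dist(x,c(x))\le11\rho(x)$ for all $x\in X$. Then
\[
\sum_{x\in X}\dist(x,c(x))^z\le2^{9z}\cost_z(X,C^*)+22\cdot2^{7z}\,\gamma\,(|C|+|C^*|)\,f .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main-gen} assuming Lemmas~\ref{lem:anchors} and~\ref{lem:lift}]
Let $C^*$ have at most $k$ centers and cost at most $B=(s+1)f$. The radii are $(f,1)$-admissible by Lemma~\ref{lem:exact}, so Lemma~\ref{lem:anchors}(i) bounds the number of labels by $k+s$. Let $c(x)$ be the final anchor point of the label of $x$. This is the same point for the whole label class, and it belongs to the class. The algorithm's cost is therefore at most $\sum_x\dist(x,c(x))^z$. By Lemma~\ref{lem:anchors}(ii), we may bound this sum using Lemma~\ref{lem:lift} with $|C|+|C^*|\le2k+s$.
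\end{proof}

\subsection{Proof of Lemma~\ref{lem:anchors}}

\begin{claim}\label{cl:sep}
At all times, any two anchors $i\ne j$ satisfy
\begin{equation}\label{eq:sep}
\dist(a_i,a_j)>2\max\{\rho_i,\rho_j\}+4\min\{\rho_i,\rho_j\}.
\end{equation}
\end{claim}
\begin{proof}
We use induction on the arrivals. A Join step changes no anchor. Suppose that a Move or Open step places an anchor at $(x,\rho)$, where $\rho=\rho(x)$, and let $(a_i,\rho_i)$ be any anchor that the step leaves unchanged. Note that $\rho_i>\rho$ implies $\rho_i\ge4\rho$. There are three cases.
\begin{enumerate}
\item $\rho_i\le\rho$. Since $x$ did not join, $\dist(x,a_i)>6\rho\ge2\rho+4\rho_i$.
\item $\rho_i>\rho$ and $\dist(x,a_i)>3\rho_i$. Then $\dist(x,a_i)>2\rho_i+4\rho$.
\item $\rho_i>\rho$ and $\dist(x,a_i)\le3\rho_i$. Then anchor $i$ was eligible to move. So the step moved another anchor, whose old value $(a_j,\rho_j)$ satisfied $4\rho\le\rho_j\le\rho_i$ and $\dist(x,a_j)\le3\rho_j$. By the induction hypothesis,
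\[
\dist(x,a_i)\ge\dist(a_i,a_j)-\dist(x,a_j)>(2\rho_i+4\rho_j)-3\rho_j\ge2\rho_i+4\rho .
\]
\end{enumerate}
In each case \eqref{eq:sep} holds between anchor $i$ and the newly placed anchor.
\end{proof}

To prove (i), consider the balls of radius $2\rho_j$ around the final anchor points $a_j$. They are pairwise disjoint by Claim~\ref{cl:sep}, so at most $|C^*|$ of them contain a point of $C^*$. Take an anchor whose ball contains none. It equals $(x,\rho(x))$ for some input point $x$, so at least $f/\rho_j^z$ input points lie within distance $\rho_j$ of $a_j$. Each of them is at distance more than $\rho_j$ from $C^*$, and together they contribute more than $f$ to $\cost_z(X,C^*)$. Different anchors give disjoint sets of points. Thus $s+1$ such anchors would force $\cost_z(X,C^*)>(s+1)f$, and there are at most $s$ of them.

To prove (ii), look at anchor $j$ just after $x$ is processed. Whichever step was executed, $\rho_j\le\rho(x)$ and $\dist(x,a_j)\le7\rho(x)$. Each later move displaces the anchor by at most three times its current radius and divides the radius by at least $4$. Its total later displacement is at most $3\rho(x)(1+\frac14+\frac1{16}+\cdots)=4\rho(x)$.\qed

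\subsection{Proof of Lemma~\ref{lem:lift}}

Let $P=C\cup C^*$. We choose nested sets $\cdots\subseteq N_{j+1}\subseteq N_j\subseteq\cdots\subseteq P$, indexed by $j\in\Z$, with two properties: distinct points of $N_j$ are more than $2^j$ apart, and every point of $P$ is within distance $2^j$ of $N_j$. To construct them, use one fixed point for all sufficiently large $j$, and obtain each further $N_j$ by extending $N_{j+1}$ to a maximal set with pairwise distances exceeding $2^j$.

Call a pair $(j,v)$ \emph{crowded} if $v\in N_j$ and some $w\in N_j\setminus\{v\}$ has $\dist(v,w)\le2^{j+10}$.

\begin{claim}\label{cl:crowded}
There are at most $22|P|$ crowded pairs.
\end{claim}
\begin{proof}
Fix $j$, and let $A_j$ be the set of points $v$ for which $(j,v)$ is crowded. For each $v\in A_j\cap N_{j+11}$, choose a witness $w(v)$. Distinct points of $N_{j+11}$ are more than $2^{j+11}$ apart. Hence $w(v)\notin N_{j+11}$, and by the triangle inequality the witnesses are distinct. So $|A_j\cap N_{j+11}|\le|N_j\setminus N_{j+11}|$, which gives $|A_j|\le2|N_j\setminus N_{j+11}|$. Since the sets are nested, each point of $P$ lies in $N_j\setminus N_{j+11}$ for at most $11$ values of $j$. Summing over $j$ proves the claim.
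\end{proof}

Points with $\dist(x,c(x))=0$ contribute nothing. Every other point has a unique \emph{index} $i\in\Z$ with
\[
2^i\le\dist(x,c(x))<2^{i+1}.
\]
Call such a point \emph{far} if $\dist(x,C^*)>2^{i-8}$, and \emph{near} otherwise. A far point satisfies $\dist(x,c(x))<2^9\dist(x,C^*)$, so
\begin{equation}\label{eq:far}
\sum_{x\text{ far}}\dist(x,c(x))^z\le2^{9z}\cost_z(X,C^*).
\end{equation}

A near point $x$ of index $i$ is within distance $2^{i-8}$ of $C^*\subseteq P$, and hence within distance $2^{i-7}$ of some $v\in N_{i-8}$. Choose one such $v$ and put $x$ in the group $G(i,v)$.

We first bound the cost of one group. Let $r=2^{i-6}$. The group $G(i,v)$ has diameter at most $r$, and each of its members satisfies $\rho(x)\ge2^i/11\ge4r$. Since large radii are sparse, $|G(i,v)|\le\gamma f/r^z$. Therefore
\begin{equation}\label{eq:group}
\sum_{x\in G(i,v)}\dist(x,c(x))^z\le\frac{\gamma f}{2^{(i-6)z}}\cdot2^{(i+1)z}=2^{7z}\gamma f .
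\end{equation}

Next we count the nonempty groups. Suppose $x\in G(i,v)$. Since $c(x)\in P$, some $w\in N_{i-8}$ is within distance $2^{i-8}$ of $c(x)$. By the triangle inequality,
\[
0<2^i-2^{i-7}-2^{i-8}\le\dist(v,w)\le2^{i+1}+2^{i-7}+2^{i-8}\le2^{(i-8)+10}.
\]
So $(i-8,v)$ is crowded, and Claim~\ref{cl:crowded} shows that at most $22(|C|+|C^*|)$ groups are nonempty. Adding \eqref{eq:group} for each of them to \eqref{eq:far} proves the lemma.\qed

\subsection{Other Objectives}

\begin{corollary}
Let $\|\cdot\|$ be a monotone symmetric norm on finitely supported sequences, and measure the cost of an assignment by the norm of its vector of distances. If the algorithm is given an upper bound $B$ on the cost of some solution with $k$ centers, then it can deterministically achieve cost $O(k)\cdot B$ with at most $k$ labels.
\end{corollary}
\begin{proof}
Let $\phi(m)$ be the norm of a vector of $m$ ones, normalized so that $\phi(1)=1$. Use the scales $B4^{-\ell}$. Let $\rho(x)$ be the smallest scale $\sigma$ with $\sigma\phi(m)\ge B$, where $m$ is the number of points within distance $\sigma$ of $x$ when $x$ arrives.

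The proofs of Claim~\ref{cl:sep} and Lemma~\ref{lem:anchors}(ii) are unchanged. An anchor with no center of the given solution within distance $2\rho_j$ would make that solution cost more than $B$, so at most $k$ labels are used.

Now split the points as in the proof of Lemma~\ref{lem:lift}. The distances of the far points form a vector of norm at most $2^9B$. For a group $G$ of index $i$, the argument of Lemma~\ref{lem:exact} gives $2^{i-6}\phi(|G|)<B$, so its distances form a vector of norm at most $2^7B$. There are at most $44k$ groups, and the triangle inequality for $\|\cdot\|$ completes the proof.
\end{proof}

\section{Fast Labeling from One-Dimensional Projections}\label{sec:fast}

In this section we prove Theorem~\ref{thm:fast}. We assume $k,n\ge2$ and work in the real RAM model with the floor function and Gaussian samples.

\begin{theorem}[Generalization of Theorem~\ref{thm:fast}]\label{thm:fast-gen}
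Fix $z\ge1$ and an integer $q\ge1$. There is a randomized online algorithm that always uses at most $k$ labels and, on any input in $(\R^d,\ell_2)$ with budget $B$, has cost $O(k^{1+2z/q})\cdot B$ with probability at least $0.9$. It needs $O(d)$ setup time, $O(\nnz(x)+\log n\log k)$ time per point, and $O(d+k\log n)$ words. The hidden constants depend only on $z$ and $q$.
\end{theorem}

Theorem~\ref{thm:fast} is the case $z=1$ and $q=\lceil2/\varepsilon\rceil$. A single projection already gives ratio $O(k^3)$ for $k$-median.

We use two lemmas. The first is an additive form of the lifting lemma of~\cite[Lemma~4.4]{CHHVW23}. We need this form because our guarantee after projecting is relative to a budget, which may be much larger than the projected optimum. Let $c^*(x)$ denote a point of $C^*$ closest to $x$.

\begin{lemma}[Lifting from a Projection]\label{lem:proj}
Let $\Pi\colon\R^d\to\R^q$ be linear, and suppose that $\|u-v\|_2\le D\|\Pi u-\Pi v\|_\infty$ for all $u,v\in C^*$. For every $a\in\R^q$ there is a point $u\in C^*$ such that all $x\in X$ satisfy
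\[
\|x-u\|_2\le\|x-c^*(x)\|_2+2D\|\Pi(x-c^*(x))\|_\infty+2D\|\Pi x-a\|_\infty .
\]
\end{lemma}

\begin{lemma}[Implementation in Constant Dimension]\label{lem:grid}
For inputs in $(\R^q,\ell_\infty)$ and any $f>0$, \name{} can be run with $(f,3\cdot2^q)$-admissible radii in $O(\log n\log k)$ time per point and $O(k\log n)$ words. The implementation never uses more than $k$ labels. It may abort, but only if the input does not have budget $f$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fast-gen} assuming Lemmas~\ref{lem:proj} and~\ref{lem:grid}]
Draw independent standard Gaussian vectors $g_1,\dots,g_q\in\R^d$ and let $\Pi x=(\langle g_1,x\rangle,\dots,\langle g_q,x\rangle)$. Let $\mu_z$ be the $z$-th absolute moment of $\mathcal N(0,1)$, and set $f=20q\mu_zB$. We give $x$ the label that the implementation of Lemma~\ref{lem:grid} gives to $\Pi x$. If it aborts, all remaining points receive label $1$. The bounds on labels, time and memory follow.

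Fix a set $C^*$ of at most $k$ centers with $\cost_z(X,C^*)\le B$, and let $D=(10k^2)^{1/q}$. Following~\cite{CHHVW23}, we consider two events.
\begin{enumerate}
\item $\sum_x\|\Pi(x-c^*(x))\|_\infty^z\le f$. Every vector $v$ satisfies $\E\|\Pi v\|_\infty^z\le q\mu_z\|v\|_2^z$. By Markov's inequality, this event fails with probability at most $1/20$.
\item $\|u-v\|_2\le D\|\Pi u-\Pi v\|_\infty$ for all $u,v\in C^*$. A standard Gaussian lies in $[-1/D,1/D]$ with probability at most $1/D$, so a fixed pair violates this with probability at most $D^{-q}$. There are at most $k^2/2$ pairs, so this event also fails with probability at most $1/20$.
\end{enumerate}
Suppose both hold. By the first, the projected input has budget $f$, so there is no abort. Let $a(x)$ be the final anchor point of the label of $x$. Lemmas~\ref{lem:anchors} and~\ref{lem:lift} give $\sum_x\|\Pi x-a(x)\|_\infty^z=O(k)\cdot f$. Apply Lemma~\ref{lem:proj} to the final anchor of each label, and use the resulting point $u$ as the center of that label. By convexity of $t\mapsto t^z$, the cost is at most
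\[
3^{z-1}\Big(B+(2D)^zf+(2D)^z\cdot O(k)\cdot f\Big)=O(k^{1+2z/q})\cdot B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Let $u\in C^*$ minimize $\|\Pi u-a\|_\infty$. For every $x$,
\[
\|c^*(x)-u\|_2\le D\|\Pi c^*(x)-\Pi u\|_\infty\le2D\|\Pi c^*(x)-a\|_\infty
\le2D\big(\|\Pi(x-c^*(x))\|_\infty+\|\Pi x-a\|_\infty\big).
\]
Adding $\|x-c^*(x)\|_2$ and applying the triangle inequality proves the lemma.
\end{proof}

\section{Data Structure for Radii and Anchors}\label{sec:grid}

We now prove Lemma~\ref{lem:grid}. For each level $\ell\ge0$, divide $\R^q$ into half-open grid cubes of side $\sigma_\ell$, called \emph{cells}. The grids share an origin, so each cell splits into $4^q$ cells of the next level. A cell of level $\ell$ has a counter, and it is \emph{full} once the counter reaches $\lceil f/\sigma_\ell^z\rceil=\lceil4^{\ell z}\rceil$.

An arriving point $x$ is counted in the largest cell that contains it and is not yet full. We then set $\rho(x)$ to the side length of the smallest full cell containing $x$. Such a cell exists because one point fills a cell of level $0$.

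\paragraph{Admissibility.}
The full cell that defines $\rho(x)$ contains at least $f/\rho(x)^z$ points, all within distance $\rho(x)$ of $x$. So balls are heavy.

Now let $A$ be nonempty, with diameter at most $r$ and all radii at least $4r$. Choose $\ell$ with $r\le\sigma_\ell<4r$. The set $A$ meets at most $2^q$ cells of level $\ell$. Suppose $x\in A$ lies in such a cell $Q$. Since $\rho(x)>\sigma_\ell$, the cell $Q$ was not full when $x$ arrived, so $x$ was counted in $Q$ or in a larger cell containing $Q$. Hence
\[
|A\cap Q|\le\sum_{h=0}^{\ell}\lceil4^{hz}\rceil\le3\cdot4^{\ell z}\le3f/r^z,
\]
and the radii are $(f,3\cdot2^q)$-admissible.

\paragraph{Size.}
We abort if a $(k+1)$-st label is needed, or if some level has more than $3^qk$ full cells. Suppose the input has budget $f$, witnessed by $C^*$. The first condition cannot occur, by Lemma~\ref{lem:anchors}(i). For the second, every full cell of level $\ell$ has a point within distance $\sigma_\ell$ of $C^*$, since otherwise its points alone would cost more than $f$. A ball of radius $\sigma_\ell$ meets at most $3^q$ cells of level $\ell$, so the second condition cannot occur either.

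A cell with a positive counter is either full or the child of a full cell. Until we abort, each level therefore has $O(k)$ such cells. A full cell of level $\ell$ requires $4^\ell\le n$, so only $O(\log n)$ levels are in use. At each level we keep a balanced search tree of the cells that hold any information. Besides its counter, a cell of level $\ell$ stores:
\begin{itemize}
\item a doubly linked list of the anchors inside it with radius at most $\sigma_\ell$;
\item the anchor inside it with radius exactly $\sigma_\ell$, if any (Claim~\ref{cl:sep} shows there is at most one).
\end{itemize}
Each anchor keeps pointers to its list entries. The total size is $O(k\log n)$ words, and one cell is accessed in $O(\log k)$ time.

\paragraph{Operations.}
Counting $x$ and finding $\rho(x)=\sigma_\ell$ takes one access per level. The remaining work is as follows.
\begin{enumerate}
\item \textbf{Join.} Inspect the lists of the $13^q$ cells of level $\ell$ that are within six grid steps of the cell of $x$ in every coordinate. They contain every anchor of radius at most $\rho(x)$ within distance $6\rho(x)$, and only anchors within distance $7\rho(x)$. If some list is nonempty, join its first anchor. This implements the permissive Join step of Section~\ref{sec:main}.
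\item \textbf{Move.} For $h=\ell-1,\dots,0$, inspect the $7^q$ cells of level $h$ within three grid steps of the cell of $x$. Stop at the first anchor of radius exactly $\sigma_h$ that is within distance $3\sigma_h$ of $x$. If there is none, open a new label.
\item \textbf{Update.} Removing the old anchor, if any, and inserting the new one takes $O(1)$ accesses per level.
\end{enumerate}
Each point thus takes $O(\log n\log k)$ time.\qed

\section{A Matching Lower Bound}\label{sec:lower}

The deterministic bound for $s=0$ is due to~\cite{MNP23}. We use their observation that an algorithm that spends a label too early can be punished by sending remote points.

\begin{theorem}[Generalization of Theorem~\ref{thm:lower}]\label{thm:lower-gen}
Let $0\le s\le k/4-1$. For every randomized online algorithm with at most $k+s$ labels, there is an input on the line with budget $B$ on which, with probability at least $1/3$, the algorithm pays at least
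\[
\frac{2^{-z}}{32}\cdot\frac{k}{s+1}\cdot B .
\]
\end{theorem}
\begin{proof}
Set
\[
m=2(s+1),\qquad g=\lfloor k/(2m)\rfloor\ge1,\qquad\delta=(B/m)^{1/z},\qquad L=2^{1-z}gB/8 .
\]
Since $g\ge k/(4m)$, it suffices to force cost at least $L$. By convexity, two points at distance $t$ that share a center pay at least $2^{1-z}t^z$ together.

A \emph{site} is an interval of length $\delta$. We space the sites so widely that any label appearing at two sites costs at least $L$. A \emph{batch} uses $m$ fresh sites and has two stages.
\begin{enumerate}
\item One point arrives at each endpoint of each site. We call the two points of a site its \emph{pair}.
\item Many more points arrive at these endpoints, enough that a site with only one label costs at least $L$.
\end{enumerate}

Let $I$ be the input consisting of $g$ batches. It has $2mg\le k$ distinct locations, so it has budget $B$. For $i\in[g]$, let $I_i$ agree with $I$ through the first stage of batch $i$, and then continue with $k-2m(i-1)-m$ single points at fresh sites. Place two centers at each site of the first $i-1$ batches, and one center at an input point of every other site. This uses $k$ centers and costs $m\delta^z=B$, so $I_i$ has budget $B$ as well.

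Let $E_i$ be the event that at least $s+1$ pairs of batch $i$ are split between two labels. It has the same probability on $I$ and on $I_i$. We distinguish two cases.

Suppose $\Pr[E_i]\ge1/2$ for some $i$, and run the algorithm on $I_i$. If its cost is below $L$, then different sites have disjoint sets of labels, and each site of the first $i-1$ batches has at least two labels. Under $E_i$, the number of labels would then be at least
\[
2m(i-1)+(m+s+1)+\big(k-2m(i-1)-m\big)=k+s+1,
\]
which is impossible. So the cost is at least $L$ with probability at least $1/2$.

Otherwise, run the algorithm on $I$, and let $Z$ be the number of batches $i$ for which $E_i$ fails. We have $Z\le g$ and $\E[Z]\ge g/2$, so $\Pr[Z\ge g/4]\ge1/3$. In each such batch, at least $m-s\ge m/2$ pairs are not split, and these pairs pay at least $(m/2)\cdot2^{1-z}\delta^z=2^{1-z}B/2$. When $Z\ge g/4$, the total is at least $L$.
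\end{proof}

\section{Conclusion and Limitations}

Given a budget, the price of permanent labels is $\Theta(k)$ for $k$-median and $k$-means, and it is $\Theta(k/(s+1))$ with $s\le k/4-1$ extra labels. The upper bound is deterministic and holds in every metric space. The lower bound holds for randomized algorithms on the line.

As in~\cite{MNP23}, the guarantee is relative to $B$, so a loose budget gives a correspondingly loose bound. Our constants are large, we have not tried to optimize them, and we have not run experiments. The algorithm for general metrics stores all past points in order to compute radii. The Euclidean version avoids this, but it loses a factor of $k^\varepsilon$ and requires an input that is independent of its random choices. We do not know whether ratio $O(k)$ can be achieved within the same time and memory bounds.

\end{document}
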